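# SHARP THRESHOLDS FOR GLOBAL CONVERGENCE OF THE ONE-STEP-LATE EM ALGORITHM IN EMISSION TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

*Abstract.* We prove that Green's one-step-late (OSL) EM algorithm converges globally, with no line search or relaxation, when the smoothing parameter $\beta$ is below an explicit threshold. Each pixel is assumed to be seen by a detector with a positive count. Let $\lambda$ be the largest eigenvalue of the Laplacian of the pixel neighborhood graph relative to the pixel sensitivities. For the relative difference penalty with edge parameter $\gamma\ge2$, on any weighted graph, the threshold over all systems with these sensitivities is exactly $1/\lambda$. If $\beta<1/\lambda$, the iterates converge from every positive image to a maximizer of the penalized likelihood, which may be non-unique or lie on the boundary, and the objective error after $i$ steps is $O(1/i)$. If $\beta>1/\lambda$, there are a system and data for which almost every start fails. For quadratic, Huber and log cosh penalties with an upper bound on the intensities, we locate the threshold for stable global convergence within a factor $4/3$, and exactly on nearest-neighbor lattices with constant weights and sensitivities. For general convex penalties with positive OSL denominators, we show that a strict form of local stability, imposed at every image, gives global convergence for diagonal systems without background but can coexist with cycles for other systems.

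*Key words and phrases:* Penalized likelihood, one-step-late algorithm, relative difference penalty, boundary maxima, monotone convergence, positive definite kernels.

## 1. Introduction

The EM algorithm of Dempster, Laird and Rubin (1977) has a closed multiplicative form in emission tomography (Shepp and Vardi (1982)). A roughness penalty couples neighboring pixels and destroys this form. Green (1990a, b) restored it by evaluating the gradient of the penalty at the current image instead of the next one. The resulting one-step-late (OSL) algorithm differs from the unpenalized algorithm by one term in a denominator, and it has become a standard method of penalized reconstruction. It can also oscillate or produce negative intensities when the smoothing parameter $\beta$ is large.

Green (1990a, b) studied the linearization of OSL at a fixed point. Hero and Fessler (1995) placed it in a general class of approximate EM algorithms and gave conditions for monotone convergence in norm on a ball around an interior fixed point. They pointed out that the global arguments developed for exact EM may not carry over to such algorithms, and that their own method excludes maxima on the boundary. Global results have been obtained by changing the algorithm. Lange (1990) added a line search, De Pierro (1995) majorized the penalty, and Fessler and Hero (1995) updated pixels sequentially. Ahn and Fessler (2003) and Guo et al. (2021) used diminishing step sizes. Modrzyk, Bretin and Maxim (2026) study an implicit update and still describe OSL as a heuristic. We know of no earlier determination of the range of $\beta$ in which OSL itself is guaranteed to converge.

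Our main result, Theorem 3, determines this range, apart from its endpoint, for the relative difference penalty of Nuyts, Bequé, Dupont and Mortelmans (2002) with edge parameter $\gamma\ge2$. This penalty is used in commercial PET reconstruction, and $\gamma=2$ is a customary value (see Guo et al. (2021)). Let $L$ be the Laplacian of the neighborhood graph, $S$ the diagonal matrix of pixel sensitivities, and $\lambda$ the largest eigenvalue of $S^{-1}L$. Assume that each pixel is seen by a detector with a positive count. If $\beta\lambda<1$, OSL converges to a penalized maximum likelihood estimate for every system with these sensitivities, all such data and every positive start. If $\beta\lambda>1$, this statement is false. If $\beta\lambda>2$, every system has data for which a maximizer is unstable. Thus the local test, applied to a flat image under a diagonal system, decides the global question.

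The proof has two parts. Section 2 gives a condition on the penalty under which a distance to the solution decreases on the whole parameter space, including when the solution is on the boundary. Section 3 verifies the condition. For the relative difference penalty, a positive definite kernel reduces it to an inequality for a single pixel with no loss in the constant. Section 4 asks whether local stability decides global convergence for arbitrary convex penalties. A strict form of it does so for diagonal systems without background, and an example with eight pixels shows that it does not in general.

## 2. A Global Convergence Condition

Let $\theta\in[0,\infty)^p$ be the vector of intensities. The data $Y_j\ge0$ have Poisson means $\mu(\theta)=P\theta+r$, where the system matrix $P$ is non-negative with no zero row and $r\ge0$ is a known background. We do not require the $Y_j$ to be integers. Throughout, we assume that for each pixel $b$ there is a detector $j$ with $P_{jb}Y_j>0$. The sensitivities are $s_b=\sum_jP_{jb}$, and $S=\operatorname{diag}(s)$. Products and quotients of vectors are taken coordinatewise.

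Let $R\ge0$ be convex and continuous on $[0,\infty)^p$ and differentiable on $(0,\infty)^p$. For $\beta\ge0$ the penalized log-likelihood is

$$F=\ell-\Phi,\qquad \ell(\theta)=\sum_{j:Y_j>0}Y_j\ln\mu_j(\theta),\qquad \Phi(\theta)=s^T\theta+\beta R(\theta).$$

We maximize $F$ over $\Theta=\{\theta\in[0,\infty)^p:\theta_b\le M\text{ for all }b\}$, where $0<M\le\infty$. Write $\Theta_+$ for the set of strictly positive points of $\Theta$. The function $F$ is concave and has compact upper level sets, so it attains its maximum $F^*$.

Put $g=\nabla\ell$, $n(\theta)=\theta g(\theta)$ and $d=\nabla\Phi$. The vector $g$ is strictly positive wherever $\ell$ is finite. The E step at $u$ produces

$$Q(\theta,u)=\sum_{b:u_b>0}n_b(u)\ln\theta_b-\Phi(\theta).$$

Replacing $\Phi$ by its tangent at the current iterate and maximizing over $\Theta$ gives

$$\textbf{OSL algorithm:}\qquad \theta_b^{i+1}=\min\Big\{M,\ \frac{n_b(\theta^i)}{d_b(\theta^i)}\Big\},\qquad \theta^0\in\Theta_+. \tag{1}$$

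Green's iteration is the case $M=\infty$. We say that (1) *breaks down* if some denominator is not positive.

We first recall the local analysis. If $\theta^*$ is a fixed point interior to $\Theta$ and $R$ is $C^2$ near it, then $g(\theta^*)=d(\theta^*)$, and the Jacobian of (1) is

$$J=I+\operatorname{diag}\big(\theta^*/d(\theta^*)\big)\nabla^2F(\theta^*). \tag{2}$$

It is self-adjoint for the inner product with weights $d_b(\theta^*)/\theta_b^*$. The Cauchy-Schwarz inequality gives

$$0\preceq-\nabla^2\ell(\theta)\preceq\operatorname{diag}\big(g(\theta)/\theta\big). \tag{3}$$

The upper bound is attained by the *diagonal system* $P=S$, $r=0$. For this system $n(\theta)\equiv Y$, the maximizer is unique, and

$$J=-\operatorname{diag}\big(\theta^*/d(\theta^*)\big)\nabla^2\Phi(\theta^*). \tag{4}$$

If $J$ has an eigenvalue below $-1$, then $\theta^*$ is unstable in the sense of Lyapunov. In that case it has no region of monotone convergence in any norm.

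For the global analysis, define

$$\operatorname{kl}(x,y)=x\ln(x/y)-x+y,\qquad D(\theta',\theta)=\Phi(\theta')-\Phi(\theta)-d(\theta)^T(\theta'-\theta),$$

with $\operatorname{kl}(0,y)=y$.

**Definition 1.** Let $0\le\kappa<1$. The penalty is *$\kappa$-dominated* on $\Theta$ if $d>0$ on $\Theta_+$ and

$$D(\theta',\theta)\le\kappa\sum_bd_b(\theta)\operatorname{kl}(\theta'_b,\theta_b)\qquad\text{for all }\theta,\theta'\in\Theta_+. \tag{5}$$

This condition does not involve the data, and it involves the system only through $s$. It resembles the relative smoothness condition of Bauschke, Bolte and Teboulle (2017). Here, however, the weights on the right depend on $\theta$ through the gradient of the penalty.

For a maximizer $\theta^*$ and $\theta\in\Theta_+$, put

$$e(\theta)=F^*-F(\theta),\qquad \Delta(\theta)=Q(\theta^*,\theta^*)-Q(\theta,\theta^*),\qquad V=\Delta+\frac{\kappa}{1-\kappa}\,e .$$

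**Theorem 1.** *Assume that the penalty is $\kappa$-dominated on $\Theta$, and let $\theta^0\in\Theta_+$.*

1. *The values $F(\theta^i)$ are non-decreasing. For every maximizer $\theta^*$,*
$$\sum_bg_b(\theta^*)\operatorname{kl}(\theta_b^*,\theta_b)\le\Delta(\theta)\le V(\theta)\le\frac{\Delta(\theta)}{1-\kappa},\qquad V(\theta^{i+1})\le V(\theta^i)-e(\theta^i). \tag{6}$$
*If $\kappa\le1/2$, then $\Delta(\theta^i)$ is itself non-increasing.*

2. *The iterates converge to a maximizer. Every maximizer $\theta^*$ is stable, and*
$$F^*-F(\theta^i)\le\frac{\Delta(\theta^0)}{(1-\kappa)(i+1)}. \tag{7}$$

3. *Suppose that the rows of $P$ with $Y_j>0$ have rank $p$ and that $R$ is Lipschitz near the limit $\theta^*$. Then $\|\theta^i-\theta^*\|=O(1/i)$ and $e(\theta^i)=O(1/i^2)$.*

4. *Suppose in addition that $\theta^*$ is interior to $\Theta$ and $R$ is $C^2$ near it. Then the spectral radius $\rho(J)$ is less than one. For each $\alpha>\rho(J)$ and all large $i$,*
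$$\|\ln\theta^{i+1}-\ln\theta^*\|\le\alpha\|\ln\theta^i-\ln\theta^*\|,\qquad\text{where }\|v\|^2=\sum_bn_b(\theta^*)v_b^2 .$$

Near a smooth interior maximizer, $2\Delta$ agrees to second order with the squared norm that Hero and Fessler (1995) build from the Hessian of $Q$. So (6) is a global counterpart of their norm reducing property. Part 4 carries their conclusion about logarithms over to OSL, with no assumption that the algorithm starts near its limit or converges. For $\beta=0$ and $M=\infty$, (6) is the classical divergence inequality of Csiszár and Tusnády (1984); see also Cover (1984). We deduce convergence from it in the classical way. The order $1/i$ in part 3 is attained when $p=1$, $\beta=0$ and $P=r=Y=1$, since then $\theta^i=\theta^0/(1+i\theta^0)$.

**Proof of Theorem 1.** Jensen's inequality, applied to each detector, gives the usual EM inequality

$$\ell(z)-\ell(u)\ge\sum_{b:u_b>0}n_b(u)\ln(z_b/u_b) \tag{8}$$

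for $z,u\ge0$ with $\ell(u)$ finite. Write $\theta=\theta^i$, $\theta'=\theta^{i+1}$, $d=d(\theta)$ and $D=D(\theta',\theta)$. Both points lie in $\Theta_+$. By (1),

$$n_b(\theta)\ge d_b\theta'_b,\qquad\text{with equality unless }\theta'_b=M. \tag{9}$$

If $\theta'_b=M$, then $\ln(\theta'_b/\theta_b)\ge0$. Hence (8) and (9) give

$$F(\theta')-F(\theta)\ge\sum_bd_b\operatorname{kl}(\theta_b',\theta_b)-D.$$

By (5), $F(\theta')\ge F(\theta)$ and

$$D\le\frac{\kappa}{1-\kappa}\,[e(\theta)-e(\theta')]. \tag{10}$$

Next let $\theta^*$ be any maximizer, and consider the point $z=\theta^*\theta/\theta'$. Bound $\ell(z)$ from below by (8) with $u=\theta^*$, and from above by the tangent of the concave function $\ell$ at $\theta$:

$$\ell(\theta^*)-\sum_bn_b(\theta^*)\ln\frac{\theta'_b}{\theta_b}\le\ell(z)\le\ell(\theta)+\sum_b\frac{n_b(\theta)}{\theta_b'}(\theta_b^*-\theta_b')\le\ell(\theta)+d^T(\theta^*-\theta').$$

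The last step uses (9) and $\theta_b^*\le M$. Convexity of $\Phi$ gives $d^T(\theta^*-\theta')\le\Phi(\theta^*)-\Phi(\theta')+D$. Substituting and rearranging, we obtain

$$\Delta(\theta')\le\Delta(\theta)-e(\theta)+D. \tag{11}$$

Together, (10) and (11) give $V(\theta')\le V(\theta)-e(\theta)$. For $\kappa\le1/2$ they also give $\Delta(\theta')\le\Delta(\theta)-e(\theta')$.

Inequality (8) with $u=\theta^*$ says that $e\le\Delta$. Thus $\Delta\le V\le\Delta/(1-\kappa)$. Since $\ell$ is differentiable at $\theta^*$ and $\Phi$ is convex, optimality of $\theta^*$ implies

$$g(\theta^*)^T(u-\theta^*)\le\Phi(u)-\Phi(\theta^*)\qquad(u\in\Theta). \tag{12}$$

Inserting (12) in the definition of $\Delta$ gives the first inequality of (6). This proves part 1.

Summing (6) and using the monotonicity of $e(\theta^i)$ gives (7). The iterates lie in a compact level set, and by (7) every cluster point is a maximizer. Take such a cluster point as $\theta^*$. Since $\Delta(\theta)\to0$ as $\theta\to\theta^*$, the monotone sequence $V(\theta^i)$ tends to zero. The first inequality of (6) then gives $\theta^i\to\theta^*$. The same inequalities show that iterates started near any maximizer stay near it. This proves part 2.

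Under the assumptions of part 3, $\ell$ is strongly concave near $\theta^*$. By (12), $e(\theta)\ge c\|\theta-\theta^*\|^2$ there, for some $c>0$. Also $V(\theta)\le C\|\theta-\theta^*\|$. Hence, for some $c'>0$ and all large $i$,

$$V(\theta^i)-V(\theta^{i+1})\ge c'V(\theta^i)^2,$$

which gives $V(\theta^i)=O(1/i)$. Summing (6) from $i$ to $2i$ gives $i\,e(\theta^{2i})\le V(\theta^i)$. Both rates follow.

For part 4, let $\theta'\to\theta=\theta^*$ in (5) to get $\nabla^2\Phi(\theta^*)\preceq\kappa\operatorname{diag}(d(\theta^*)/\theta^*)$. By (2), (3) and strong concavity, the eigenvalues of $J$ lie in $[-\kappa,1)$. In logarithmic coordinates the Jacobian is self-adjoint for the weights $d_b(\theta^*)\theta_b^*=n_b(\theta^*)$. Its norm is therefore $\rho(J)$, and the assertion follows from differentiability at $\theta^*$. ∎

## 3. Examples

We now take

$$R(\theta)=\sum_{b<c}w_{bc}\,\psi(\theta_b,\theta_c),$$

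with symmetric weights $w_{bc}\ge0$, not all zero, and $w_{bb}=0$. Put $w_b=\sum_cw_{bc}$. The Laplacian $L$ is the symmetric matrix with $v^TLv=\sum_{b<c}w_{bc}(v_b-v_c)^2$. If $\lambda$ is the largest eigenvalue of $S^{-1}L$, then

$$L\preceq\lambda S,\qquad\text{and in particular}\qquad w_b\le\lambda s_b. \tag{13}$$

We shall also use Taylor's formula in the form

$$\operatorname{kl}(x',x)=(x'-x)^2\int_0^1\frac{(1-t)\,dt}{x+t(x'-x)}. \tag{14}$$

### 3.1. Quadratic, Huber and log cosh penalties

Let $\psi(x,y)=\phi(x-y)$, where $\phi$ is even and convex, $\phi(0)=0$, $\phi'$ is 1-Lipschitz, and $\phi$ is $C^2$ near zero with $\phi''(0)=1$. Put $\delta=\sup\phi'\le\infty$. This class contains $t^2/2$, Huber's function, and Green's choice $\delta^2\ln\cosh(t/\delta)$.

By (4), the stability of a flat image depends on its brightness for these penalties. We therefore begin with a finite ceiling $M$. Define

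$$\omega=\max_b\frac{w_b}{s_b},\qquad \kappa_0=\beta\Big[\lambda M+\big(\omega-\tfrac23\lambda\big)_+\min(M,\delta)\Big],$$

and suppose that $\kappa_0<1$. For $\theta,\theta'\in\Theta_+$ put $v=\theta'-\theta$, $\eta_b=M-\theta_b$ and $\xi_b=\min(\eta_b,\delta)$. Then

$$D(\theta',\theta)\le\frac{\beta\lambda}{2}\sum_bs_bv_b^2,\qquad d_b(\theta)\ge s_b(1-\beta\omega\xi_b),\qquad \operatorname{kl}(\theta_b',\theta_b)\ge\frac{v_b^2}{2(M-\frac23\eta_b)}.$$

The first bound follows from (13) and the Lipschitz condition. The second follows from $\phi'(\theta_b-\theta_c)\ge\phi'(-\eta_b)\ge-\xi_b$. The third is Jensen's inequality in (14), since the density $2(1-t)$ has mean $1/3$ and $\theta_b'\le M$.

Since $\xi_b\le\eta_b$, we have $\beta\lambda(M-\frac23\eta_b)+\beta\omega\xi_b\le\kappa_0$. Hence $d_b(\theta)>0$ and

$$\beta\lambda\big(M-\tfrac23\eta_b\big)\le\kappa_0(1-\beta\omega\xi_b).$$

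The three bounds now give (5) with $\kappa=\kappa_0$. This is the first part of the next theorem.

**Theorem 2.** *Let $\psi(x,y)=\phi(x-y)$ be as above.*

1. *If $M<\infty$ and $\kappa_0<1$, Theorem 1 applies with $\kappa=\kappa_0$ to every system with sensitivities $s$ and all data.*

2. *If $M<\infty$ and $\beta\lambda M>1$, the diagonal system has data for which the unique maximizer is unstable.*

3. *Let $M=\infty$. Put $\bar Y_b=\sum_{j:P_{jb}>0}Y_j$ and $M_0=\max_b\max\{\theta_b^0,\,3\bar Y_b/s_b\}$. If $\beta\lambda M_0<2/3$, Green's iteration converges to a maximizer of $F$ over $[0,\infty)^p$.*

**Proof of Theorem 2.** For part 2, choose $a<M$ with $\beta\lambda a>1$ and let $Y=as$. The maximizer is $a\mathbf 1$. By (4), $J=-\beta aS^{-1}L$, which has an eigenvalue below $-1$.

For part 3, introduce a ceiling $M'>M_0$ with $\beta\lambda M'<2/3$. Since $\omega\le\lambda$, this ceiling has $\kappa_0<8/9$, and $d_b\ge s_b/3$ below it. Since $n_b\le\bar Y_b$, every iterate is at most $M_0$ in each coordinate. The ceiling is thus never active. By part 1 the iterates converge to a maximizer over $[0,M']^p$. The limit lies strictly below the ceiling, so by concavity it maximizes $F$ over the orthant. ∎

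Because $\kappa_0\le\frac43\beta\lambda M$, parts 1 and 2 locate the threshold within a factor $4/3$ on every graph. They give exactly $1/(\lambda M)$ when $\omega\le\frac23\lambda$. This holds on a rectangular nearest-neighbor lattice in $k$ dimensions with unit weights, constant sensitivity $\sigma$ and at least three pixels per side, where $\omega=2k/\sigma$ and $\lambda\ge3k/\sigma$.

### 3.2. The relative difference penalty

Now let $M=\infty$ and

$$\psi(x,y)=\frac{(x-y)^2}{x+y+\gamma|x-y|+\epsilon},\qquad\gamma\ge2,\quad\epsilon\ge0, \tag{15}$$

with $\psi(0,0)=0$. We first treat $\epsilon=0$. Then $\psi$ is homogeneous of degree one and is $C^2$ on $(0,\infty)^2$. Writing subscripts for partial derivatives and $A=x+y+\gamma|x-y|$, we have

$$\psi_{11}=\frac{8y^2}{A^3},\qquad\psi_{12}=-\frac{8xy}{A^3},\qquad\psi_{22}=\frac{8x^2}{A^3}. \tag{16}$$

In particular $\psi$ is convex. Condition (5) concerns a simultaneous move of all pixels. The first lemma controls the interaction between the moves, and the second treats the move of one pixel with its neighbor held fixed.

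**Lemma 1.** *For $\theta,\theta'>0$, the following matrix is non-negative definite:*

$$\Gamma_{bc}=\psi(\theta_b',\theta_c)+\psi(\theta_b,\theta_c')-\psi(\theta_b,\theta_c)-\psi(\theta_b',\theta_c').$$

**Proof.** By (16),

$$-\psi_{12}(x,y)=(xy)^{-1/2}f\big(\tfrac12\ln x-\tfrac12\ln y\big),\qquad f(t)=(\cosh t+\gamma\sinh|t|)^{-3}.$$

For $t>0$, the function $H=\cosh t+\gamma\sinh t$ satisfies $H''=H$ and $H'\ge H>0$. Thus $f''=3H^{-5}(4H'^2-H^2)>0$. An even continuous function which is convex on $(0,\infty)$ and vanishes at infinity is positive definite (Pólya (1949)). Hence $-\psi_{12}$ is a continuous non-negative definite kernel. Finally,

$$\Gamma_{bc}=-\int_{\theta_b}^{\theta_b'}\!\int_{\theta_c}^{\theta_c'}\psi_{12}(x,y)\,dy\,dx.$$

So $v^T\Gamma v$ is the quadratic form of this kernel evaluated at a step function, and is non-negative. ∎

Lemma 1 says that $\psi$ is of negative type in the sense of Schoenberg (1938).

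**Lemma 2.** *Put $E(x',x;y)=\psi(x',y)-\psi(x,y)-\psi_1(x,y)(x'-x)$. For all $x,x',y>0$,*

$$-1<\psi_1(x,y)\le\tfrac13,\qquad E(x',x;y)\le[1+\psi_1(x,y)]\operatorname{kl}(x',x).$$

**Proof.** By homogeneity we may take $y=1$. Put $h(x)=1+\psi_1(x,1)$. This function is increasing, $h(1)=1$, and its limit at infinity is $1+1/(1+\gamma)\le4/3$. By (16),

$$uh'(u)=\frac{8u}{(u+1+\gamma|u-1|)^3}.$$

This expression is non-increasing in $\gamma$, so for $x<1$ the value $h(x)$ is non-decreasing in $\gamma$. For $\gamma=2$ we have

$$h(u)=\frac4{(3-u)^2}\quad(u\le1),\qquad uh'(u)=\frac{8u}{(3u-1)^3}\le u^{-2}\quad(u\ge1). \tag{17}$$

It follows that $h\ge4/9$ and $uh'(u)\le1$ for all $\gamma\ge2$. This gives the bounds on $\psi_1$.

We claim that

$$h(u)-h(x)\le h(x)\ln(u/x)\qquad(u\ge x). \tag{18}$$

For $x\ge1$ this follows from $uh'(u)\le1\le h(x)$. For $x<1$, increasing $\gamma$ decreases the left side and increases the right side, so we may assume $\gamma=2$. Write $x=3-2q$ with $1<q<3/2$. Then $h(x)=q^{-2}$.

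For $u\ge1$, (17) gives $h(u)\le(3-u^{-2})/2$. The function $(3-u^{-2})/2-q^{-2}\ln u$ is largest at $u=q$. Evaluating it there, we see that (18) holds for all $u\ge1$ provided that

$$\chi(q)=\tfrac32(q^2-1)-\ln q+\ln(3-2q)\le0.$$

This is true because $\chi(1)=\chi'(1)=0$ and

$$\chi''(q)=3+q^{-2}-4(3-2q)^{-2}\le0\qquad(1\le q<3/2).$$

On $x\le u\le1$, $h$ is a convex function of $\ln u$, and (18) holds at both endpoints. It therefore holds between them. This proves (18).

For $u\le x$, exchanging the roles of $u$ and $x$ in (18) gives

$$h(x)-h(u)\le h(u)\ln(x/u)\le h(x)\ln(x/u).$$

Hence, whether $x'\ge x$ or $x'<x$,

$$E(x',x;1)=\int_x^{x'}[h(u)-h(x)]\,du\le h(x)\int_x^{x'}\ln(u/x)\,du=h(x)\operatorname{kl}(x',x).\qquad∎$$

We now combine the lemmas. Write $k_b=\operatorname{kl}(\theta_b',\theta_b)$. Expanding the definitions edge by edge gives the identity

$$R(\theta')-R(\theta)-\nabla R(\theta)^T(\theta'-\theta)=\sum_{b,c}w_{bc}E(\theta_b',\theta_b;\theta_c)-\sum_{b<c}w_{bc}\Gamma_{bc}.$$

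By Lemma 2, the first sum is at most $\sum_b[w_b+\partial_bR(\theta)]k_b$. By Lemma 1 and (13), $\operatorname{tr}[(\lambda S-L)\Gamma]\ge0$. Since $\Gamma_{bb}=2\psi(\theta_b',\theta_b)$, this gives

$$-\sum_{b<c}w_{bc}\Gamma_{bc}\le\sum_b(\lambda s_b-w_b)\,\psi(\theta_b',\theta_b)\le\sum_b(\lambda s_b-w_b)k_b.$$

The last step uses (13) and Lemma 2 with $y=x$. The terms in $w_b$ cancel when the two bounds are added, leaving

$$D(\theta',\theta)\le\sum_b[\beta\lambda s_b+\beta\,\partial_bR(\theta)]\operatorname{kl}(\theta_b',\theta_b). \tag{19}$$

Lemma 2 and (13) also give

$$-\lambda s_b\le\partial_bR(\theta)\le\lambda s_b/3. \tag{20}$$

Both (19) and (20) extend to $\epsilon>0$. Indeed, that penalty is obtained by adding $\epsilon/2$ to every coordinate. By (14) the shift can only decrease $\operatorname{kl}$, and the coefficients in (19) are non-negative.

The coefficient in (19) is $d_b(\theta)-(1-\beta\lambda)s_b$. It is smaller than $d_b(\theta)$ exactly when $\beta\lambda<1$, and this leads to the main result.

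**Theorem 3.** *Consider Green's iteration $(M=\infty)$ with the penalty (15), where $\gamma\ge2$ and $\epsilon\ge0$, on any weighted graph. Fix the sensitivities $s$.*

1. *If $\beta\lambda<1$, Theorem 1 applies with $\kappa=4\beta\lambda/(3+\beta\lambda)$. In particular, for every system with sensitivities $s$, all data satisfying the standing assumption and every $\theta^0>0$, the iterates converge to a maximizer of $F$. If $N=\sum_jY_j$ and $\theta^0=(N/\sum_bs_b)\mathbf 1$, then*
$$F^*-F(\theta^i)\le\frac{4N}{3(1-\beta\lambda)(i+1)}\Big(1+\ln\frac{\sum_bs_b}{\min_bs_b}\Big). \tag{21}$$

2. *If $\beta\lambda>1$, take the diagonal system with $Y=as$ and $a$ sufficiently large. For Lebesgue almost every $\theta^0>0$, the iteration breaks down or fails to converge.*

3. *If $\beta\lambda>2$, take any system with sensitivities $s$, and let $Y=\mu(a\mathbf 1)$ with $a$ sufficiently large. Then the maximizer $a\mathbf 1$ is an unstable fixed point.*

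**Proof of Theorem 3.** Let $\beta\lambda<1$. By (20), $d_b\ge(1-\beta\lambda)s_b>0$. The ratio $(\beta\lambda s_b+t)/(s_b+t)$ increases with $t>-s_b$ and equals $\kappa$ at $t=\beta\lambda s_b/3$. Thus (19) and (20) imply (5).

To obtain (21), put $u=0$ in (12). This gives

$$s^T\theta^*\le\Phi(\theta^*)\le\sum_bn_b(\theta^*)\le N,$$

so $\theta_b^*\le N/s_b$. The flat start has $\Phi(\theta^0)=N$. Therefore $\Delta(\theta^0)\le N\ln(\sum_bs_b/\min_bs_b)+N$, and (21) follows from (7).

In parts 2 and 3, the point $\theta^*=a\mathbf 1$ has $g(\theta^*)=d(\theta^*)=s$, so it is a maximizer and a fixed point. By (16), $\nabla^2R(\theta^*)=L/(a+\epsilon/2)$. By (2) and (3), the least eigenvalue of $J$ is at most $1-\beta\lambda a/(a+\epsilon/2)$. This proves part 3. For the diagonal system, (4) gives

$$J=-\frac{\beta a}{a+\epsilon/2}\,S^{-1}L.$$

Its eigenvalues are non-positive, and at least one is below $-1$ when $\beta\lambda>1$ and $a$ is large.

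It remains to show that almost no orbit converges. The argument is of the stable manifold type (compare Lee, Simchowitz, Jordan and Recht (2016)), but it must allow for a singular Jacobian. The diagonal system decouples over the components of the graph, so we may restrict to a connected component on which $\lambda$ is attained. The iteration map is $T(\theta)=Y/d(\theta)$. Since $d$ is bounded, a convergent orbit has a positive limit. This limit is a fixed point, and hence equals $\theta^*$.

By (16), the null space of $\nabla^2R(\theta)$ is spanned by the positive vector $\theta+(\epsilon/2)\mathbf 1$. The derivative

$$T'(\theta)=-\beta\operatorname{diag}\big(Y/d(\theta)^2\big)\nabla^2R(\theta)$$

has the same null space, and its range is a hyperplane containing no positive vector. The range at any point is thus complementary to the null space at any other point. By induction, wherever the iterates are defined,

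$$\operatorname{range}\,(T^{k+1})'(\theta)=\operatorname{range}\,T'(T^k\theta). \tag{22}$$

Use the inner product with weights $s_b$. Let $\Pi$ be the orthogonal projection onto the eigenvectors of $J$ with eigenvalues below $-1$, and let $\rho>1$ be the least modulus of these eigenvalues. Put

$$\mathcal C=\{v:\|\Pi v\|>\|v-\Pi v\|\},$$

and choose $0<\eta<(\rho-1)/4$. If $\|J_1-J\|\le\eta$ and $v\in\mathcal C$, then

$$\|\Pi J_1v\|\ge(\rho-2\eta)\|\Pi v\|>(1+2\eta)\|\Pi v\|\ge\|(I-\Pi)J_1v\|.$$

So $J_1$ preserves $\mathcal C$ and expands the $\Pi$ component by a fixed factor. Choose a ball $B$ about $\theta^*$ on which $T$ is defined and $\|T'-J\|\le\eta$. By the mean value formula, two orbits which stay in $B$ forever cannot have a difference in $\mathcal C$.

Let $\mathcal E_k$ be the Borel set of starts whose orbit never breaks down and lies in $B$ from time $k$ on. For $\theta\in\mathcal E_k$, (22) provides a vector $v$ with $(T^{k+1})'(\theta)v\in\mathcal C$. The cone is open and symmetric. Hence, in a small ball about $\theta$, any two distinct points on a line parallel to $v$ have images under $T^{k+1}$ whose difference is in $\mathcal C$. Each such line therefore meets $\mathcal E_k$ at most once in that ball. By Fubini's theorem and a countable covering, $\mathcal E_k$ is null. Every convergent orbit starts in $\bigcup_k\mathcal E_k$, which proves part 2. ∎

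## 4. Local Stability for General Convex Penalties

In Theorem 3 the local and global thresholds coincide. We now ask how much of this holds for an arbitrary convex penalty. Let $M=\infty$, assume $d>0$ on $(0,\infty)^p$, and define $\Psi(u)=\Phi(\sqrt u)$. If $\Phi$ is $C^2$, then at $u=\theta^2$

$$4\operatorname{diag}(\theta)\,\nabla^2\Psi(u)\operatorname{diag}(\theta)=\nabla^2\Phi(\theta)-\operatorname{diag}\big(d(\theta)/\theta\big).$$

Every $\theta>0$ is a fixed point of the diagonal system for the data $Y=\theta d(\theta)$. It follows from (2)-(4) that $\Psi$ is concave if and only if $\rho(J)\le1$ at every positive fixed point, for every system with sensitivities $s$ and all data. Strict concavity of $\Psi$ is thus a strict form of the local stability criterion, and it makes sense without second derivatives.

**Theorem 4.** *Let $M=\infty$. Assume that $d>0$ and that $\Psi$ is strictly concave on $(0,\infty)^p$.*

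1. *For the diagonal system, OSL converges to the maximizer for all $Y>0$ and $\theta^0>0$. Moreover, the quantity $C_i=\sum_bY_b\cosh(\ln\theta_b^{i+1}-\ln\theta_b^i)$ is non-increasing.*

2. *There are a convex penalty and a system with eight pixels and four detectors which satisfy these assumptions, and data for which OSL has a cycle of period four.*

**Proof of Theorem 4.** For the diagonal system, $d(\theta^i)=Y/\theta^{i+1}$. Put $x^i=\theta^{i+1}/\theta^i$. The tangent inequality for $\Psi$ at $(\theta^i)^2$ reads

$$\Phi(\theta^{i+1})-\Phi(\theta^i)=\tfrac12\sum_bY_b\big(x_b^i-1/x_b^i\big)-G(\theta^{i+1},\theta^i).$$

Here the gap $G$ is continuous and non-negative, and it vanishes only when its arguments are equal. Convexity of $\Phi$, applied across two steps, gives

$$\Phi(\theta^{i+2})-\Phi(\theta^i)\ge d(\theta^i)^T(\theta^{i+2}-\theta^i)=\sum_bY_b\big(x_b^{i+1}-1/x_b^i\big).$$

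Substituting the first formula at $i$ and $i+1$ into the second, we obtain

$$C_{i+1}\le C_i-G(\theta^{i+1},\theta^i)-G(\theta^{i+2},\theta^{i+1}).$$

So $G(\theta^{i+1},\theta^i)\to0$, and the vectors $y^i=Y/x^i=\theta^id(\theta^i)$ stay in a compact subset of $(0,\infty)^p$.

The point $\theta^i$ is stationary for the convex function $\Phi(\theta)-\sum_by_b^i\ln\theta_b$, and so minimizes it. Consequently

$$s^T\theta^i-\sum_by_b^i\ln\theta_b^i\le\Phi(\mathbf 1).$$

This confines the iterates to a compact subset of $(0,\infty)^p$. Since $G(\theta^{i+1},\theta^i)\to0$, each cluster point is a fixed point, and hence is the unique maximizer. This proves part 1.

For part 2, begin with one detector which sees two pixels equally and has count one and no background. For large $t$, prescribe the following orbit, indexed modulo four:

$$x^0=(1,t^{-3}),\quad x^1=(t,t^3),\quad x^2=(t^{-1},t^{-1}),\quad x^3=(t^6,1).$$

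Put $\zeta^k=(x_1^k+x_2^k)\,x^{k+1}$ and $a^k=x^k/\zeta^k$. OSL sends $x^k$ to $x^{k+1}$ exactly when its denominator is $a^k$. Up to factors between $1/2$ and $2$, the entries of $\zeta^k$ and $a^k$ are powers of $t$ with these exponents:

| $k$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $\zeta^k$ | $(1,3)$ | $(2,2)$ | $(5,-1)$ | $(6,3)$ |
| $a^k$ | $(-1,-6)$ | $(-1,1)$ | $(-6,0)$ | $(0,-3)$ |

Let $A_l=\sum_k\sum_b\zeta_b^{k+l}(a_b^k)^2$. The table shows that $A_0$ has order $t^6$, while $A_1$, $A_2$ and $A_3$ are $O(t^5)$. Fix $t$ with $A_0>\max(A_1,A_2,A_3)$.

Now take four such detectors, each seeing its own pair of pixels with weight $\sigma>0$. Run them in the four different phases:

$$\theta^k=(x^k,x^{k+1},x^{k+2},x^{k+3}),\qquad d^k=(a^k,a^{k+1},a^{k+2},a^{k+3}).$$

Put $z^k=\theta^k/(d^k-\sigma\mathbf 1)$. As $\sigma\to0$, the sum $\sum_bz_b^j(d_b^k-\sigma)^2$ tends to $A_{j-k}$. We may therefore fix $\sigma$ so small that every $z^k$ is positive and

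$$\sum_b(z_b^j-z_b^k)(d_b^k-\sigma)^2<0\qquad(j\ne k). \tag{23}$$

Let $Z$ be the convex hull of the $z^k$. Take $\beta=1$ and

$$R(\theta)=\min_{z\in Z}\sum_b\frac{\theta_b^2}{2z_b},$$

a variational penalty of the kind studied by Micchelli, Morales and Pontil (2013). It is convex, because $\theta_b^2/z_b$ is jointly convex. For $\theta>0$ the minimizing $z$ is unique, so $R$ is differentiable with $\nabla R(\theta)=\theta/z>0$. The function $R(\sqrt u)$ is a minimum of linear functions. Hence $\Psi(u)=\sigma\sum_b\sqrt{u_b}+R(\sqrt u)$ is strictly concave.

Finally, (23) is the first order condition for $z^k$ to be the minimizer at $\theta^k$. Thus $d(\theta^k)=d^k$, and OSL sends $\theta^k$ to $\theta^{k+1}$. ∎

## 5. Concluding Comments

For the relative difference penalty with $\gamma\ge2$, one eigenvalue computed from the neighborhood weights and the sensitivities certifies the convergence of OSL. No condition on the rank of the system or the positivity of the limit is needed. Theorem 4 shows that convexity and local stability alone cannot give such a result for every system. The additional structure used here is the negative type property of Lemma 1, together with the single pixel inequality of Lemma 2.

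The argument also shows how to handle larger $\beta$. Adding $\tau s^T\theta$, $\tau\ge0$, to both $\ell$ and $\Phi$ leaves $F$ unchanged and preserves concavity and (8). The update becomes $\theta'=\theta(g+\tau s)/(d+\tau s)$. For the penalty (15), the proofs above give its convergence whenever $\beta\lambda<1+\tau$.

Several cases remain open. We have not treated $\beta\lambda=1$ or the relative difference penalty with $\gamma<2$. For a particular system, Theorem 3 places the threshold for stable global convergence between $1/\lambda$ and $2/\lambda$ without determining it. For the penalties of Section 3.1 with no ceiling, the bound $M_0$ allows all the counts that see a pixel to be assigned to it, so the resulting restriction on $\beta$ may be conservative.
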